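# Optimal Capital and Risk Allocations on Probability Spaces with Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Filipović and Svindland proved that, on an atomless probability space, lower semi-continuous law-invariant convex cash-invariant functions on $L^p$ always admit comonotone optimal allocations. We study how far the absence of atoms can be relaxed. On a space which is not purely atomic, optimal allocations exist for all such functions if and only if the probability measure takes every value in $[0,1]$. Comonotone optimal allocations, in contrast, are guaranteed only on atomless spaces and on finite uniform ones. For monotone functions, and atoms of total mass at most $1/8$, we bound the loss from using comonotone contracts in terms of the sum of the cubed masses of the atoms. An example with coherent risk measures shows that the exponent three is optimal.

**Key words:** atoms, comonotonicity, exact convolutions, law-invariant risk measures.

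## 1 Introduction

Consider $n$ agents who share an aggregate endowment $X\in L^p$ and evaluate their positions by lower semi-continuous (l.s.c.) law-invariant convex cash-invariant functions $\rho_1,\dots,\rho_n$. The least total risk they can reach is

$$\square_{i=1}^n\rho_i(X)=\inf_{Y_1+\dots+Y_n=X}\ \sum_{i=1}^n\rho_i(Y_i).\tag{1.1}$$

Extending Jouini et al. [9], Filipović and Svindland [6, theorem 2.5] showed that the infimum is attained by increasing functions of $X$, provided the probability space has no atoms. Their proof combines two facts. Each $\rho_i$ respects the concave order, and every allocation has a comonotone improvement in that order (Landsberger and Meilijson [12]).

Later work has extended the improvement theorem (Ludkovski and Rüschendorf [15], Carlier et al. [5]) and has treated more general preferences, beliefs and constraints (Liebrich and Svindland [14], Liebrich [13], Blier-Wong and Lauzier [2]). This line of work rests on consistency with the concave order, which is either assumed or derived on an atomless space. Existence results for general convex functions, such as those of Kiesel and Rüschendorf [11], need an additional condition linking the agents.

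Atoms do no harm to functions like Average Value at Risk, which respect the concave order on every space. But they weaken the axiom of law-invariance. It is known that Kusuoka's representation may then fail (Noyan and Rudolf [17]), and that on some finite spaces the axiom says nothing at all (see Bonalli et al. [3, remark 4.7]). We ask on which spaces the axioms of [6] still imply its conclusions.

It turns out that existence and comonotonicity have different answers. Suppose, for instance, that there is a single atom, of mass $w\in(0,1)$.

- Optimal allocations always exist if and only if $w\le 1/2$.
- However small $w$ is, there are coherent risk measures for which no optimal allocation is a function of $X$. So Borch's mutuality principle [4] fails too.
- For monotone $\rho_i$ and $0\le X\le1$, the largest possible loss from using comonotone contracts is of exact order $w^3$ when $w\le1/2$, and infinite otherwise.

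The existence proof thus cannot rely on the compactness of the comonotone allocations. We show instead that every allocation can be improved to one which is order bounded up to a finite-dimensional part. That part is controlled by a recession argument of the classical kind, see Rockafellar [18, section 9].

Section 2 states the results. Sections 3 and 4 prepare the existence proof, which is completed in section 5. Section 6 proves the cubic upper bound. Section 7 contains the counterexamples and the matching lower bound. The known facts that we use are listed in section A.

## 2 Statement of Main Results

Let $(\Omega,\mathcal F,\mathbb P)$ be any probability space and let $p\in[1,\infty]$. Events and random variables are identified if they agree a.s. We denote the atoms by $A_1,A_2,\dots$ and their masses by $w_j=\mathbb P(A_j)$. The *diffuse part* is $D=\Omega\setminus\bigcup_jA_j$. We write $Y(A)$ for the value of $Y$ on an atom $A$, and $Y\sim Y'$ for equality in law. Lower semi-continuity refers to the norm, also for $p=\infty$.

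**Definition 2.1.** *A function $\rho:L^p\to(-\infty,\infty]$ is* admissible *if it is l.s.c., convex and law-invariant, $\rho(0)<\infty$, and $\rho(Y+m)=\rho(Y)-m$ for all $m\in\mathbb R$. It is an* admissible risk measure *if, in addition, $Y\ge Y'$ implies $\rho(Y)\le\rho(Y')$. A positively homogeneous admissible risk measure is called* coherent.

An *allocation* of $X$ is a tuple $(Y_1,\dots,Y_n)$ in $L^p$ with sum $X$. It is *optimal* if it attains (1.1). It is *comonotone* if $Y_i=f_i(X)$ for increasing functions $f_i$ with $\sum_if_i=\mathrm{Id}_{\mathbb R}$. Such $f_i$ are 1-Lipschitz. The convolution (1.1) is *exact* if every $X\in L^p$ has an optimal allocation.

Let $L_j$ be the union of $D$ and all atoms which are strictly lighter than $A_j$.

**Theorem 2.2.** *Suppose $\mathbb P(D)>0$. The following are equivalent:*

*(i) $\{\mathbb P(A)\mid A\in\mathcal F\}=[0,1]$;*

*(ii) $w_j\le\mathbb P(L_j)$ for every atom $A_j$;*

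*(iii) for all $n$ and all admissible $\rho_1,\dots,\rho_n$ on $L^p$, the convolution $\square_{i=1}^n\rho_i$ is proper, l.s.c. and exact;*

*(iv) for any two admissible risk measures on $L^p$ with $\rho_1\square\rho_2(0)>-\infty$, there is an optimal allocation of $0$.*

The next theorem covers all probability spaces. Those in its condition (i) are the resonant spaces of Bennett and Sharpley [1]. Sufficiency of this condition is known; our contribution is its necessity.

**Theorem 2.3.** *The following are equivalent:*

*(i) the space is atomless, or consists of finitely many equally likely atoms;*

*(ii) for all $n$ and all admissible $\rho_1,\dots,\rho_n$ on $L^p$, every $X\in L^p$ has a comonotone optimal allocation.*

*If (i) fails, there are real-valued continuous coherent $\rho_1,\rho_2$ on $L^p$ and a simple random variable $X$ such that*

$$\rho_1\square\rho_2(X)<\inf_{f:\mathbb R\to\mathbb R}\ \rho_1(f(X))+\rho_2(X-f(X)).\tag{2.2}$$

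When the atoms are light, comonotone contracts are nevertheless close to optimal.

**Theorem 2.4.** *Suppose $\sum_jw_j\le1/8$. For every allocation $(Y_i)$ of $X\in L^p$ there are a comonotone allocation $(Y_i')$ of $X$ and numbers $\varepsilon_i\ge0$ with*

$$\sum_{i=1}^n\varepsilon_i\le256\,\|X-E[X]\|_1\sum_jw_j^3,$$

*such that $\rho(Y_i')\le\rho(Y_i)+\varepsilon_i$ for all $i$ and every admissible risk measure $\rho$ on $L^p$.*

To express that the exponent is optimal, set

$$\Gamma=\sup\Big(\inf_{(Y_i)\text{ comonotone}}\ \sum_{i=1}^n\rho_i(Y_i)\ -\ \square_{i=1}^n\rho_i(X)\Big).$$

The infimum is over allocations of $X$. The supremum is over all $n$, all admissible risk measures $\rho_i$ on $L^\infty$, and all $X$ with $0\le X\le1$.

**Corollary 2.5.** *Suppose there is exactly one atom, of mass $w\in(0,1)$. If $w\le1/2$, then all convolutions of admissible functions on $L^p$ are exact, and*

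$$\frac{w^3}{640}\le\Gamma\le512\,w^3.$$

*If $w>1/2$, then some such convolution is not exact, and $\Gamma=\infty$.*

**Remark 2.6.** The assumption $\mathbb P(D)>0$ in theorem 2.2 is needed in both directions. Finite uniform spaces satisfy (iii) but not (i), and example 7.3 gives a space which satisfies (i) but not (iii). That example settles all purely atomic spaces whose atoms have distinct masses. We do not characterise exactness on purely atomic spaces with repeated masses. ∥

## 3 Preliminaries

For $Y,Y'\in L^p$ we write $Y'\trianglelefteq Y$ if $F(Y')\le F(Y)$ for every l.s.c. law-invariant convex $F:L^p\to(-\infty,\infty]$. This relation is transitive and is preserved when a constant is added to both sides. The set $\{Y'\mid Y'\trianglelefteq Y\}$ is closed, convex and law-invariant.

We denote the concave order by $\succeq_c$. It can still be used inside the diffuse part. Indeed, let $S\subset D$ be non-null. Applying theorem A.1 to $\zeta\mapsto F(\zeta1_S+Y1_{S^c})$ gives

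$$Y'=Y\text{ off }S\ \text{ and }\ Y'\succeq_cY\text{ under }\mathbb P(\cdot\mid S)\quad\Longrightarrow\quad Y'\trianglelefteq Y.\tag{3.3}$$

If the order relation holds on each of countably many disjoint events, it holds on their union.

To *average* $Y$ on an event $S$ means to replace it there by the constant $E[Y\mid S]$. We denote the result by $\Pi_SY$. By (3.3), $\Pi_SY\trianglelefteq Y$ for $S\subset D$. Light atoms can be averaged too, at the price of averaging a piece of $D$.

**Lemma 3.1.** *Let $G\subset D$ be non-null. Let $T_1,\dots,T_r$ be disjoint unions of atoms, of total mass at most $\mathbb P(G)$. Then $\Pi_{T_1}\cdots\Pi_{T_r}\Pi_GY\trianglelefteq Y$ for all $Y\in L^p$.*

*Proof.* For the atoms $A\subset\bigcup_lT_l$, choose disjoint events $B_A\subset G$ with $\mathbb P(B_A)=\mathbb P(A)$. Average $Y$ on $G$. Then exchange the values on $A$ and $B_A$, for all $A$ at once; this preserves the law. Next, average on each of the events $\bigcup_{A\subset T_l}B_A\subset D$. Finally, exchange the values back. □

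The next lemma extends the automatic Fatou property of Jouini et al. [8] and Svindland [20]. The approximation by conditional expectations is theirs.

**Lemma 3.2.** *If $\mathbb P(D)>0$, then every l.s.c. law-invariant convex $F:L^\infty\to(-\infty,\infty]$ is $\sigma(L^\infty,L^1)$-l.s.c.*

*Proof.* Let $Y$ lie in the $\sigma(L^\infty,L^1)$-closure of $\{F\le\alpha\}$, and let $\varepsilon>0$. Partition $D$ into finitely many non-null events on which $Y$ oscillates by at most $\varepsilon$, and let $G$ be one of them. Let $T$ be a union of all but finitely many atoms with $\mathbb P(T)\le\mathbb P(G)$, and partition $T$ in the same way. Together with the remaining atoms, these events generate a finite $\sigma$-algebra $\mathcal G$.

By (3.3) and lemma 3.1, $E[\,\cdot\mid\mathcal G]$ maps $\{F\le\alpha\}$ into itself. This map is continuous from $\sigma(L^\infty,L^1)$ to the norm, so $F(E[Y\mid\mathcal G])\le\alpha$. Since $\|E[Y\mid\mathcal G]-Y\|_\infty\le\varepsilon$ and $\varepsilon$ is arbitrary, $F(Y)\le\alpha$. □

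In the rest of this section and in section 4, we assume $\mathbb P(D)>0$ and condition (ii) of theorem 2.2.

Let $T$ be the union of the atoms whose mass is below a positive threshold, chosen so that $\mathbb P(T)\le\mathbb P(D)/4$. Form a list $H_1,\dots,H_k$ which starts with $T$, unless $T$ is null, and continues with the finitely many other atoms in order of increasing mass. Put

$$S_0=D,\qquad S_j=S_{j-1}\cup H_j,\qquad\beta_j=\frac{\mathbb P(H_j)}{\mathbb P(S_{j-1})}.$$

Then $S_k=\Omega$, and condition (ii) gives $0<\beta_j\le1$. Hence the intervals $[0,\mathbb P(S_{j-1})]$ and $[\mathbb P(H_j),\mathbb P(S_j)]$ meet. As in Kakeya's argument for subsums of series [10], induction yields

$$\{\mathbb P(B)\mid B\subset S_j\}=[0,\mathbb P(S_j)],\qquad j=0,\dots,k.\tag{3.4}$$

Let $\mathcal V$ be the span of $1_D,1_{H_1},\dots,1_{H_k}$. This finite-dimensional space contains the constants.

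**Lemma 3.3.** *We have $\Pi_{S_j}Y\trianglelefteq Y$ for all $Y\in L^p$ and all $j$. If $j\ge1$ and $Y$ is constant on $S_{j-1}$ and on $H_j$, then there is $\tilde Y\trianglelefteq Y$ with*

$$(1+\beta_j)\,\Pi_{S_j}Y=\beta_jY+\tilde Y.\tag{3.5}$$

*Proof.* We use induction. The case $j=0$ is (3.3).

Suppose $Y$ equals $u$ on $S_{j-1}$ and $v$ on $H_j$. By (3.4) there is $B\subset S_{j-1}$ with $\mathbb P(B)=\mathbb P(H_j)$. Exchange the values on $B$ and $H_j$, and then average on $S_{j-1}$. By the induction hypothesis, the result satisfies $\tilde Y\trianglelefteq Y$. It equals $u+\beta_j(v-u)$ on $S_{j-1}$ and $u$ on $H_j$. Thus $\beta_jY+\tilde Y=u+\beta_jv$ on all of $S_j$. This proves (3.5), and convexity gives $\Pi_{S_j}Y\trianglelefteq Y$.

A general $Y$ can first be averaged on $S_{j-1}$ and on $H_j$. This follows from the induction hypothesis if $H_j$ is an atom, and from lemma 3.1 with $G=D$ if $H_j=T$. □

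For an admissible $\rho$ define

$$\bar\rho(Y)=\rho(Y)+E[Y]-\rho(0),\qquad\mathcal K_\rho=\{V\in L^p\mid\bar\rho(tV)=0\text{ for all }t\ge0\}.$$

The function $\bar\rho$ is l.s.c., law-invariant and convex, and it vanishes on the constants.

**Lemma 3.4.** *We have $\bar\rho\ge0$. The set $\mathcal K_\rho\cap\mathcal V$ is a linear space, and $\bar\rho(Y+V)=\bar\rho(Y)$ for all $V$ in this space and all $Y\in L^p$.*

*Proof.* Lemma 3.3 with $j=k$ gives $\bar\rho(Y)\ge\bar\rho(E[Y])=0$. Therefore $\mathcal K_\rho$ is a convex cone, and $V'\trianglelefteq V\in\mathcal K_\rho$ implies $V'\in\mathcal K_\rho$.

Let $V\in\mathcal K_\rho\cap\mathcal V$ and $V_j=\Pi_{S_j}V$. Applying (3.5) to $V_{j-1}$, we find $\tilde V_j\in\mathcal K_\rho$ with

$$-\beta_jV_{j-1}=\tilde V_j+(1+\beta_j)(-V_j).$$

Since $-V_k$ is constant, it lies in $\mathcal K_\rho$. Downward induction gives $-V=-V_0\in\mathcal K_\rho$.

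Finally, for $0<s<1$,

$$\bar\rho((1-s)Y+V)\le(1-s)\bar\rho(Y)+s\bar\rho(V/s)\le\bar\rho(Y).$$

Letting $s\to0$ gives $\bar\rho(Y+V)\le\bar\rho(Y)$. The same argument with $-V$ gives equality. □

## 4 Order Bounded Improvement

The following proposition takes the place of the comonotone improvement.

**Proposition 4.1.** *Let $0\le X^*\in L^p$. There is $K>0$ with the following property. For every $X$ with $|X|\le X^*$ and every allocation $(Y_1,\dots,Y_n)$ of $X$, there is an allocation $(Y_i')$ of $X$ such that, for all $i$,*

$$Y_i'\trianglelefteq Y_i,\qquad Y_i'=R_i+V_i,\qquad|R_i|\le X^*+5nK,\qquad V_i\in\mathcal V.$$

*Proof.* Choose $K>0$ so that $G=D\cap\{X^*\le K\}$ satisfies $\mathbb P(G)\ge\mathbb P(D)/2\ge2\mathbb P(T)$. For the atoms $A\subset T$, choose events $B_A,B_A'\subset G$, all disjoint, with $\mathbb P(B_A)=\mathbb P(B'_A)=\mathbb P(A)$. Put $G_A=B_A\cup B_A'$.

*Step 1: normalisation.* By theorem A.2 under $\mathbb P(\cdot\mid D)$ and (3.3), we may assume that $Y_i=f_i(X)$ on $D$, with increasing $f_i$ summing to the identity. The constants $f_i(0)$ sum to zero and belong to $\mathcal V$. We may therefore subtract them from the $Y_i$ now and add them back at the end. Then $|Y_i|\le|X|\le K$ on $G$.

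*Step 2: netting on the light atoms.* Fix an atom $A\subset T$ and start from $y_i=Y_i(A)$. As long as there are $i,l$ with $y_i\ge5K$ and $y_l\le-5K$, replace these numbers by $y_i-4K$ and $y_l+4K$. No sign changes, and $\sum_i|y_i|$ drops by $8K$, so the procedure stops. At the end, either all $y_i<5K$ or all $y_i>-5K$. Since $\sum_iy_i=X(A)$, it follows that

$$|y_i|\le|X(A)|+5nK.\tag{4.6}$$

Let $t_{i,A}=Y_i(A)-y_i$. Then $\sum_it_{i,A}=0$. Every non-zero $t_{i,A}$ has the sign of $Y_i(A)$ and satisfies

$$4K\le|t_{i,A}|\le|Y_i(A)|-K.\tag{4.7}$$

We move these amounts to the diffuse part by setting

$$\tilde Y_i=Y_i+\sum_{A\subset T}t_{i,A}\Big(\tfrac12 1_{G_A}-1_A\Big).$$

By (4.7), $\tilde Y_i\in L^p$. So $(\tilde Y_i)$ is an allocation of $X$.

*Step 3: $\tilde Y_i\trianglelefteq Y_i$.* We drop the index $i$ and consider only atoms with $t_A\ne0$. Average $Y$ on each corresponding $G_A$. This gives $Y^\circ\trianglelefteq Y$, with a value $m_A\in[-K,K]$ on $G_A$. By (4.7),

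$$\lambda_A=\frac{t_A}{Y(A)-m_A}\in(0,1].$$

For $s\in(0,1]$, let $Y^s\sim Y^\circ$ be obtained by exchanging the values on $A$ and $B_A$ whenever $\lambda_A\ge s$. Let $\hat Y$ equal $Y(A)-t_A$ on $A$, $m_A+t_A$ on $B_A$, and $Y^\circ$ elsewhere. Then

$$\Big|\hat Y-\frac1N\sum_{l=1}^NY^{l/N}\Big|\le\frac1N\sum_A|Y(A)-m_A|\,1_{A\cup B_A}.$$

The right-hand side tends to zero in $L^p$, also for $p=\infty$. Hence $\hat Y\trianglelefteq Y$.

Off the events $G_A$ we have $\tilde Y=\hat Y$. On $G_A$ both have mean $m_A+t_A/2$, and $\hat Y$ takes only the values $m_A$ and $m_A+t_A$. Since $|Y-m_A|\le2K\le|t_A|/2$ on $G_A$, the variable $\tilde Y=Y+t_A/2$ stays between these two values. A concave function lies above its chords, so $\tilde Y\succeq_c\hat Y$ on each $G_A$. Now (3.3) gives $\tilde Y\trianglelefteq\hat Y$.

*Step 4: conclusion.* Apply theorem A.2 on $D$ once more, now to $(\tilde Y_i)$. We obtain an allocation with $Y_i'\trianglelefteq\tilde Y_i$, where $Y_i'=\tilde Y_i$ off $D$ and $Y_i'=g_i(X)$ on $D$, for 1-Lipschitz functions $g_i$. Put

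$$R_i=(g_i(X)-g_i(0))1_D+\tilde Y_i1_T.$$

Then $Y_i'-R_i\in\mathcal V$, and (4.6) gives the bound on $R_i$. □

## 5 Proof of Theorem 2.2

*Step 1: (i) ⇔ (ii).* Condition (ii) implies (i) by (3.4). Conversely, every event of probability less than $w_j$ is contained in $L_j$. So if $\mathbb P(L_j)<w_j$, then $\mathbb P$ omits the interval $(\mathbb P(L_j),w_j)$.

*Step 2: (ii) ⇒ (iii).* For any allocation of $X$,

$$\sum_i\rho_i(Y_i)=\sum_i\rho_i(0)-E[X]+\sum_i\bar\rho_i(Y_i).\tag{5.8}$$

As $\bar\rho_i\ge0$, the convolution is proper. Where it equals $\infty$, every allocation is optimal. Exactness at the other points, and lower semi-continuity, both follow from this claim:

*If $X^m\to X$ in $L^p$ and $(Y_i^m)$ are allocations of $X^m$ with $\limsup_m\sum_i\rho_i(Y_i^m)\le\alpha<\infty$, then $X$ has an allocation with $\sum_i\rho_i(Y_i)\le\alpha$.*

After passing to a subsequence, $|X^m|\le X^*$ for some $X^*\in L^p$. By proposition 4.1, we may assume that $Y_i^m=R_i^m+V_i^m$, with $|R_i^m|\le X^*+5nK$ and $V^m=(V_1^m,\dots,V_n^m)\in\mathcal V^n$.

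By lemma 3.4,

$$\Lambda=\Big\{V\in\mathcal V^n\ \Big|\ \sum_iV_i=0,\ V_i\in\mathcal K_{\rho_i}\text{ for all }i\Big\}$$

is a linear space, and subtracting an element of $\Lambda$ from an allocation does not change (5.8). We may thus assume that all $V^m$ lie in a fixed linear complement $\Lambda'$ of $\Lambda$ in $\mathcal V^n$.

Suppose $a_m=\sum_i\|V_i^m\|_\infty$ is unbounded. Along a subsequence, $a_m\to\infty$ and $V^m/a_m\to V\in\Lambda'\setminus\{0\}$. Then $Y_i^m/a_m\to V_i$ in $L^p$, and so $\sum_iV_i=0$. By (5.8), the numbers $\bar\rho_i(Y_i^m)\ge0$ are bounded for large $m$. Hence, for $t\ge0$,

$$0\le\bar\rho_i(tV_i)\le\liminf_m\bar\rho_i(tY_i^m/a_m)\le\liminf_m\frac t{a_m}\,\bar\rho_i(Y_i^m)=0.$$

Thus $V\in\Lambda$, a contradiction.

All $Y_i^m$ therefore lie in one order interval of $L^p$. This interval is $\sigma(L^p,L^q)$-compact, where $1/p+1/q=1$. The $\rho_i$ are l.s.c. in that topology, by convexity if $p<\infty$ and by lemma 3.2 if $p=\infty$. Any cluster point of the sequence $(Y_1^m,\dots,Y_n^m)$ is an allocation as claimed.

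*Step 3: (iii) ⇒ (iv) ⇒ (ii).* The first implication is trivial. If (ii) fails for $A_j$, then $0<\mathbb P(L_j)<w_j$. Example 7.1 below, with $L=L_j$ and $w=w_j$, shows that (iv) fails. □

## 6 Approximate Comonotone Improvement

Theorem 2.4 rests on an approximate form of consistency with the concave order. To change the value on an atom of mass $w$, we first average a diffuse event of mass $w$. This event can be chosen so that the position oscillates on it by an amount of order $w$. By convexity, we may then mix about $1/w$ such choices. This accounts for the three powers of $w$.

**Proposition 6.1.** *Suppose $\sum_jw_j\le1/8$. Let $Y,Y'\in L^p$ with $Y'\succeq_cY$. Assume that $Y$ stays in an interval of length $r$ on an event $G\subset D$ with $\mathbb P(G)\ge5/8$. Then every admissible risk measure $\rho$ satisfies*

$$\rho(Y')\le\rho(Y)+32\,r\sum_jw_j^3.$$

*Proof.* By the *law of $\zeta$ on $S$* we mean the finite measure $\mathbb P(S\cap\{\zeta\in\cdot\})$. Let $\mu$, $\mu_D$ and $\mu_G$ be the laws of $Y$ on $\Omega$, $D$ and $G$. For $\zeta\in L^p(D)$ put

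$$\Phi(\zeta)=\rho(\zeta1_D+Y'1_{D^c}).$$

This function is convex and monotone, and it respects the concave order on $D$ by (3.3). Fix $\varepsilon>32r\sum_jw_j^3$.

*Step 1: a decomposition of $\mu$.* Let $Q$ be the kernel from theorem A.3, and put

$$\nu_j=w_j\,Q(Y'(A_j),\cdot),\qquad\nu=E[1_D\,Q(Y',\cdot)].$$

Then $\mu=\nu+\sum_j\nu_j$, and $\nu_j$ has mass $w_j$ and barycentre $Y'(A_j)$.

On $D$, choose $U$ and $U'$ which under $\mathbb P(\cdot\mid D)$ are independent and uniform on $(0,\mathbb P(D))$ and $(0,1)$, respectively. Let $\xi$ be an increasing function of $U$ with law $\nu$ on $D$. Since $\nu\le\mu$, we have $\xi\in L^p(D)$. By Jensen's inequality, $Y'\succeq_c\xi$ on $D$.

Let $\lambda=\nu\wedge\mu_G$ be the largest measure below $\nu$ and $\mu_G$. From $\mu_G\le\nu+\sum_j\nu_j$ we get $\lambda(\mathbb R)\ge5/8-1/8=1/2$. Hence the event

$$W=D\cap\Big\{U'\le\frac{d\lambda}{d\nu}(\xi)\Big\}\cap\Big\{U>\frac18\Big\}$$

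has probability at least $3/8$, and the law of $\xi$ on $W$ is at most $\lambda$. In particular, $\xi$ stays in an interval of length $r$ on $W$.

*Step 2: changing the values on the atoms.* Let $B=(B_j)$ be disjoint events in $W$ with $\mathbb P(B_j)=w_j$. Let $\xi_B$ be $\xi$ averaged on each $B_j$. We claim that

$$\Phi(\xi_B)\le\rho(Y).\tag{6.9}$$

Let $m_j=E[\xi\mid B_j]$, and let $\hat\lambda$ be the law of $\xi$ on $\bigcup_jB_j$. Note that $\hat\lambda\le\nu$ and $\hat\lambda\le\mu_D$. With $\delta_x$ the point mass at $x$, consider five random variables as follows. They exist because $D$ is atomless, and they all lie in $L^p$.

| | law on $D$ | value on $A_j$ |
|---|---|---|
| 1 | $\mu_D$ | $Y(A_j)$ |
| 2 | $\mu_D-\h\lambda+\sum_jw_j\delta_{m_j}$ | $Y(A_j)$ |
| 3 | $\mu-\hat\lambda=\nu-\hat\lambda+\sum_j\nu_j$ | $m_j$ |
| 4 | $\nu-\hat\lambda+\sum_jw_j\delta_{Y'(A_j)}$ | $m_j$ |
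| 5 | $\nu-\hat\lambda+\sum_jw_j\delta_{m_j}$ | $Y'(A_j)$ |

Passing from 1 to 2, and from 3 to 4, replaces parts of the law on $D$ by point masses at their barycentres. By (3.3), this does not increase $\rho$. Variables 2 and 3 have the same law on $\Omega$, and so do variables 4 and 5. Finally, $\rho$ equals $\rho(Y)$ at variable 1 and $\Phi(\xi_B)$ at variable 5. This proves (6.9).

*Step 3: mixing over $B$.* Fix an integer $J$. We select $B_j$, for $j\le J$, successively and at random.

Given $B_1,\dots,B_{j-1}$, the unused part of $W$ has probability at least $1/4+w_j$. Using consecutive thresholds for $U$, cut from it $N_j=\lceil1/(4w_j)\rceil$ pieces of probability $w_j$ each. Let $r_l$ be the oscillation of $\xi$ on the $l$-th piece. Since $\xi$ increases with $U$, we have $\sum_lr_l\le r$.

Let $B_j$ be the $l$-th piece with probability $p_l$ proportional to $1/r_l$. If some $r_l$ vanishes, select such a piece with probability one instead. By the inequality between the harmonic and arithmetic means,

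$$p_l\,r_l\le r/N_j^2\le16\,r\,w_j^2\qquad\text{for all }l.\tag{6.10}$$

For each of the finitely many outcomes, place the $B_j$ with $j>J$ disjointly in what remains of $W$. Let $\bar\xi$ be the mean of $\xi_B$ over the outcomes. Convexity and (6.9) give $\Phi(\bar\xi)\le\rho(Y)$.

For $0\le t\le\mathbb P(D)$ put

$$D_t=D\cap\{U\le t\},\qquad e(t)=E[(\bar\xi-\xi)1_{D_t}].$$

Averaging $\xi$ on a piece $S$ changes $E[\xi1_{D_t}]$ by at most

$$\tfrac12E\big[\,|\xi-E[\xi\mid S]|\,1_S\big]\le w_jr_l/4.$$

There is no change at all unless $t$ lies strictly between the two thresholds defining $S$. This happens for at most one of the $N_j$ pieces. Conditioning on the earlier selections and using (6.10), we obtain

$$e(t)\le4r\sum_{j\le J}w_j^3+\frac r4\sum_{j>J}w_j.$$

For $J$ large enough, the right-hand side is at most $\varepsilon/8$. Moreover, $e(t)=0$ for $t\le1/8$, by the definition of $W$. Hence $e(t)\le\varepsilon t$ for all $t$.

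*Step 4: compensation in cash.* For $x\in\mathbb R$, the event $D\cap\{\xi+\varepsilon<x\}$ equals $D_t$ for some $t$. Therefore

$$E[(x-\xi-\varepsilon)^+1_D]=E[(x-\xi)1_{D_t}]-\varepsilon t\le E[(x-\bar\xi)1_{D_t}]\le E[(x-\bar\xi)^+1_D].$$

The variables $\xi$ and $\bar\xi$ have the same mean on $D$. Choose $b\in\mathbb R$ so that $\zeta=\min(\xi+\varepsilon,b)$ has this mean too. Then

$$E[(x-\zeta)^+1_D]\le E[(x-\bar\xi)^+1_D]\qquad\text{for all }x.$$

For $x\le b$ this is the previous inequality. For $x>b$ the left-hand side equals $E[(x-\bar\xi)1_D]$. Thus $\zeta\succeq_c\bar\xi$ on $D$, by (A.14). Using monotonicity and the concave order in turn, we conclude that

$$\rho(Y')-\varepsilon=\rho(Y'+\varepsilon)\le\Phi(Y'+\varepsilon)\le\Phi(\xi+\varepsilon)\le\Phi(\zeta)\le\Phi(\bar\xi)\le\rho(Y).\qquad\square$$

*Proof of theorem 2.4.* Let $s=\|X-E[X]\|_1$ and $G=D\cap\{|X-E[X]|\le4s\}$. Markov's inequality gives $\mathbb P(G)\ge5/8$.

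By theorem A.2 on $D$ and (3.3), there is an allocation with $\tilde Y_i\trianglelefteq Y_i$ and $\tilde Y_i=f_i(X)$ on $D$, where the $f_i$ are increasing and sum to the identity. On $G$, the variable $\tilde Y_i$ stays in an interval of length

$$r_i=f_i(E[X]+4s)-f_i(E[X]-4s),$$

and $\sum_ir_i=8s$. Theorem A.2 on $\Omega$ provides a comonotone allocation with $Y_i'\succeq_c\tilde Y_i$. By proposition 6.1, it has the required property with $\varepsilon_i=32r_i\sum_jw_j^3$. □

## 7 Examples

**Example 7.1. A gap in the range of $\mathbb P$.** Let $L$ be an event with $0<\mathbb P(L)<w$, whose complement is a union of atoms of mass at least $w$. There are finitely many of these atoms. The values of $Y$ on $L^c$ are exactly the numbers $x$ with $\mathbb P(Y=x)\ge w$. Hence

$$\rho_L(Y)=-\min_{L^c}Y$$

is law-invariant. It is also real-valued, continuous and coherent.

The entropic risk measure $\mathrm{Entr}(Y)=\log E[e^{-Y}]$ is admissible, by Fatou's lemma. For every $Y\in L^p$,

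$$\rho_L(-Y)+\mathrm{Entr}(Y)=\log E\big[e^{\max_{L^c}Y-Y}\big]>\log\mathbb P(L^c).$$

For $Y=t1_L$ the left-hand side tends to $\log\mathbb P(L^c)$ as $t\to\infty$. So $\rho_L\square\mathrm{Entr}(0)$ is finite and is not attained.

If the second agent uses $-E$ instead, the same allocations give

$$\rho_L\square(-E)(0)=-\infty,\tag{7.11}$$

whereas all allocations of $0$ by constants have total risk zero. ∥

For the next example, let $q_Y$ be the quantile function of $Y$. For a bounded decreasing probability density $\chi$ on $(0,1)$, the spectral risk measure

$$\sigma_\chi(Y)=-\int_0^1q_Y(s)\chi(s)\,ds$$

is a mixture of Average Values at Risk. It is law-invariant, coherent and $L^1$-continuous on every probability space. By the Hardy–Littlewood inequality, $\sigma_\chi(Y)\ge-E[ZY]$ whenever $Z\sim\chi$, with equality if $Y$ and $Z$ are oppositely ordered. See [7] for these facts.

**Example 7.2. Contracts on the aggregate are not enough.** Suppose there are atoms. Let $w$ be the largest mass of an atom, and let $M$ be the union of the $k$ atoms of that mass. Assume $\mathbb P(M^c)\ge w$.

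Partition $M^c$ into finitely many non-null events $F,C_2,\dots,C_m$, each of probability less than $w$. Then $m\ge2$. Put $C_1=M\cup F$ and $t_j=\mathbb P(C_1\cup\dots\cup C_j)$. Choose $h>0$ such that

$$h\le\min(\mathbb P(F),\mathbb P(C_m)),\qquad\mathbb P(F)+h<w,\qquad\mathbb P(C_j)+2h<w\quad(j\ge2).\tag{7.12}$$

We construct $\rho_1$ and $\rho_2$ for which, at $X=\sum_j(j/m)1_{C_j}$, the two sides of (2.2) differ by at least

$$g=\frac h{32m^2}.$$

*Step 1: the risk measures.* Let $\kappa=\mathbb P(M)/\mathbb P(F)>1$, $V=1_M-\kappa1_F$ and $\theta=(g/E[V^2])^{1/2}$. Then $E[V\mid X]=0$. Since $E[V^2]\ge\kappa^2h$, we have

$$|\theta V|\le\frac1{4m}.\tag{7.13}$$

Define $Z_0=1+E[X]-X$ and $Z=Z_0+\theta V$. Both are probability densities, and the values of $Z$ decrease along $M,F,C_2,\dots,C_m$.

Let $\psi$ and $\varphi$ be the decreasing rearrangements of $Z_0$ and $Z$ on $(0,1)$. For $1\le j<m$, let $\varphi_j$ be $\varphi$ averaged on the interval $I_j=(t_j-h,t_j+h)\subset(0,1)$. Let $q_Y^\circ$ be the increasing rearrangement of $Y|_{M^c}$ on $(0,\mathbb P(M^c))$, and put

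$$\pi(Y)=-E[ZY1_M]-\int_0^{\mathbb P(M^c)}q_Y^\circ(s)\,\varphi(\mathbb P(M)+s)\,ds.$$

This is a convex combination of $-E[\,\cdot\mid M]$ and a spectral risk measure under $\mathbb P(\cdot\mid M^c)$. The Hardy–Littlewood inequality gives

$$-E[ZY]\le\pi(Y)\le\sigma_\varphi(Y).$$

We set

$$\rho_1=\max(\pi,\sigma_{\varphi_1},\dots,\sigma_{\varphi_{m-1}}),\qquad\rho_2=\sigma_\psi.$$

Both functions are real-valued, continuous, sublinear, monotone and cash-invariant, and $\rho_2$ is law-invariant.

*Step 2: $\rho_1$ is law-invariant.* The number

$$N(Y)=\sum_{x\in\mathbb R}\Big\lfloor\frac{\mathbb P(Y=x)}w\Big\rfloor=k+\sum_{x\in\mathbb R}\Big\lfloor\frac{\mathbb P(\{Y=x\}\cap M^c)}w\Big\rfloor$$

depends only on the law of $Y$.

If $N(Y)=k$, then $\mathbb P(\{Y=x\}\cap M)=w\lfloor\mathbb P(Y=x)/w\rfloor$ for all $x$. The law of $Y$ then determines its laws on $M$ and on $M^c$. Hence it determines $\pi(Y)$ and $\rho_1(Y)$.

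If $N(Y)>k$, we claim that $q_Y$ is constant on some $I_j$. Assume not. Let $(a,b)$ be an interval of length at least $w$ on which $q_Y$ is constant, so that it contains no $I_j$.

Suppose $a>t_1-h$, and let $j\le m-1$ be maximal with $t_j-h<a$. Then $b\le t_{j+1}+h$, and so $b-a<\mathbb P(C_{j+1})+2h<w$, which is impossible. Hence $a\le t_1-h$, which forces $b<t_1+h<(k+1)w$. All such intervals thus lie in $(0,t_1+h)$. This gives $N(Y)\le k$, a contradiction, and proves the claim.

For the index $j$ in the claim, $\pi(Y)\le\sigma_\varphi(Y)=\sigma_{\varphi_j}(Y)$. So $\rho_1(Y)=\max_l\sigma_{\varphi_l}(Y)$, which again depends only on the law.

*Step 3: contracts on $X$.* Let $v=-E[Z_0X]$. For any function $f$, we use $E[V\mid X]=0$ to get

$$\rho_1(f(X))+\rho_2(X-f(X))\ge-E[Zf(X)]-E[Z_0(X-f(X))]=v.$$

*Step 4: a better allocation.* Let $Y=X/2+\theta V$. By (7.13), the values of both $Y$ and $X-Y$ on $C_{j+1}$ exceed their values on $C_j$ by at least $1/(4m)$. Thus $X-Y$ and $Z_0$ are oppositely ordered, and so are $Y$ and $Z$ on $M^c$. It follows that

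$$\rho_2(X-Y)=\frac v2,\qquad\pi(Y)=-E[ZY]=\frac v2-g.$$

Next, $q_Y-q_X/2$ and $\varphi-\psi$ vanish outside $(0,t_1)$, where they are rearrangements of $\theta V|_{C_1}$. Both have integral zero, while $q_X$ and $\psi$ are constant on $(0,t_1)$. The Cauchy–Schwarz inequality therefore gives $\sigma_\varphi(Y)\le v/2+g$.

At each $t_j$ with $j<m$, the function $q_Y$ jumps up by at least $1/(4m)$, and $\varphi$ jumps down by at least $1/(2m)$. Keeping only the region $s<t_j<s'$ in the integral below, we find

$$\begin{aligned}\sigma_\varphi(Y)-\sigma_{\varphi_j}(Y)&=\frac1{2h}\iint_{s,s'\in I_j,\ s<s'}\big(q_Y(s')-q_Y(s)\big)\big(\varphi(s)-\varphi(s')\big)\,ds\,ds'\\&\ge\frac{h^2}{2h}\cdot\frac1{8m^2}=2g.\end{aligned}$$

Hence $\sigma_{\varphi_j}(Y)\le v/2-g$ for all $j$, and $\rho_1(Y)+\rho_2(X-Y)=v-g$. ∥

*Proof of theorem 2.3.* On atomless spaces, (ii) is [6, theorem 2.5].

On finite uniform spaces the argument of [6] applies as well. There, $Y'\succeq_cY$ implies that $Y'$ is a convex combination of permutations of $Y$, see [16, chapter 2]. By theorem A.2 and cash-invariance, it suffices to minimise over comonotone allocations with $f_i(0)=0$. These form a compact set.

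If (i) fails, define $w$ and $M$ as in example 7.2, so that $\mathbb P(M^c)>0$. If $\mathbb P(M^c)<w$, then (7.11) with $L=M^c$ gives (2.2). Otherwise example 7.2 gives (2.2). In both cases (ii) fails. □

*Proof of corollary 2.5.* Condition (ii) of theorem 2.2 reads $w\le1-w$. This proves the assertions on exactness. For $w>1/2$, (7.11) with $L=D$ gives $\Gamma=\infty$.

Let $w\le1/2$. In example 7.2, take $\mathbb P(F)=w/2$, and divide the remaining mass $1-3w/2\ge w/2$ into $m-1=\lceil2/w-3\rceil$ equal parts. Each part has mass between $w/4$ and $w/2$, and $m\le2/w$. Thus $h=w/5$ satisfies (7.12), and $\Gamma\ge g\ge w^3/640$.

For the upper bound, note that $\|X-E[X]\|_1\le1/2$ when $0\le X\le1$. If $w\le1/8$, theorem 2.4 gives $\Gamma\le128w^3$. If $1/8<w\le1/2$, we use the comonotone allocation $(X,0,\dots,0)$, whose total risk is at most $\sum_i\rho_i(0)$. By (5.8), this exceeds the optimum by at most $E[X]\le1\le512w^3$. □

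**Example 7.3. Purely atomic spaces with distinct masses.** Suppose $\mathbb P(D)=0$ and $w_1>w_2>\cdots$, with at least two atoms. Let $R=\sum_j2^{-j}1_{A_j}$.

If $R'\sim R$, the level set of $R'$ which contains $A_1$ has probability at least $w_1$. It must therefore be $\{R'=2^{-1}\}$, and it equals $A_1$. By induction, $R'=R$. So every random variable $m+tR$ is determined by its law, and

$$\rho(m+tR)=-E[m+tR]+e^{-t}\quad(m,t\in\mathbb R),\qquad\rho=\infty\text{ elsewhere},$$

is admissible. We have $\rho\square(-E)(0)=\inf_te^{-t}=0$, and this value is not attained. For $w_j=2^{-j}$ this happens although the range of $\mathbb P$ is $[0,1]$. ∥

## A Some Facts on the Concave Order

For integrable random variables, $Y'\succeq_cY$ means that $E[u(Y')]\ge E[u(Y)]$ for all concave $u:\mathbb R\to\mathbb R$. By [7, chapter 2], this is equivalent to

$$E[Y']=E[Y]\quad\text{and}\quad E[(x-Y')^+]\le E[(x-Y)^+]\ \text{ for all }x\in\mathbb R.\tag{A.14}$$

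**Theorem A.1** ([6, (B.13)]; for $p=\infty$ see [8, 20]). *On an atomless probability space, let $F:L^p\to(-\infty,\infty]$ be l.s.c., law-invariant and convex, and let $Y,Y'\in L^p$. Then $Y'\succeq_cY$ implies $F(Y')\le F(Y)$.*

**Theorem A.2** ([12], [6, proposition 4.1], and [15] for general $n$). *Let $Y_1,\dots,Y_n\in L^1$ have sum $X$. Then there are increasing $f_i:\mathbb R\to\mathbb R$ with $\sum_if_i=\mathrm{Id}_{\mathbb R}$ and $f_i(X)\succeq_cY_i$ for all $i$.*

This statement involves only the joint law of $(Y_1,\dots,Y_n)$, so it holds on every probability space.

**Theorem A.3** (Strassen [19]). *If $Y'\succeq_cY$, there is a probability kernel $Q$ on $\mathbb R$ such that $Q(Y',\cdot)$ has barycentre $Y'$ a.s., and $E[Q(Y',\cdot)]$ is the law of $Y$.*

## References

[1] Bennett, C. and Sharpley, R. (1988), *Interpolation of Operators*, Academic Press.

[2] Blier-Wong, C. and Lauzier, J.-G. (2026), Comonotonic Improvement under Feasibility Constraints, arXiv:2604.24546.

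[3] Bonalli, R., Bonnet-Weill, B. and Pfeiffer, L. (2025), A Characterization of Law-Invariant and Coherent Risk Measures through Optimal Transport, arXiv:2512.19157.

[4] Borch, K. (1962), Equilibrium in a Reinsurance Market, *Econometrica*, 30, 424–444.

[5] Carlier, G., Dana, R.-A. and Galichon, A. (2012), Pareto Efficiency for the Concave Order and Multivariate Comonotonicity, *Journal of Economic Theory*, 147, 207–229.

[6] Filipović, D. and Svindland, G. (2008), Optimal Capital and Risk Allocations for Law- and Cash-Invariant Convex Functions, *Finance and Stochastics*, 12, 423–439. Numbering refers to the version of 16 July 2007.

[7] Föllmer, H. and Schied, A. (2004), *Stochastic Finance: An Introduction in Discrete Time*, 2nd edition, de Gruyter.

[8] Jouini, E., Schachermayer, W. and Touzi, N. (2006), Law Invariant Risk Measures have the Fatou Property, *Advances in Mathematical Economics*, 9, 49–71.

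[9] Jouini, E., Schachermayer, W. and Touzi, N. (2008), Optimal Risk Sharing for Law Invariant Monetary Utility Functions, *Mathematical Finance*, 18, 269–292.

[10] Kakeya, S. (1914), On the Partial Sums of an Infinite Series, *Science Reports of the Tôhoku Imperial University*, 3.

[11] Kiesel, S. and Rüschendorf, L. (2008), Characterization of Optimal Risk Allocations for Convex Risk Functionals, *Statistics & Decisions*, 26, 303–319.

[12] Landsberger, M. and Meilijson, I. (1994), Co-monotone Allocations, Bickel-Lehmann Dispersion and the Arrow-Pratt Measure of Risk Aversion, *Annals of Operations Research*, 52, 97–106.

[13] Liebrich, F.-B. (2024), Risk Sharing under Heterogeneous Beliefs without Convexity, *Finance and Stochastics*, 28; arXiv:2108.05791.

[14] Liebrich, F.-B. and Svindland, G. (2019), Efficient Allocations under Law-Invariance: A Unifying Approach, *Journal of Mathematical Economics*, 84, 28–45.

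[15] Ludkovski, M. and Rüschendorf, L. (2008), On Comonotonicity of Pareto Optimal Risk Sharing, *Statistics and Probability Letters*, 78, 1181–1188.

[16] Marshall, A.W., Olkin, I. and Arnold, B.C. (2011), *Inequalities: Theory of Majorization and Its Applications*, 2nd edition, Springer.

[17] Noyan, N. and Rudolf, G. (2015), Kusuoka Representations of Coherent Risk Measures in General Probability Spaces, *Annals of Operations Research*, 229, 591–605.

[18] Rockafellar, R.T. (1970), *Convex Analysis*, Princeton University Press.

[19] Strassen, V. (1965), The Existence of Probability Measures with Given Marginals, *Annals of Mathematical Statistics*, 36, 423–439.

[20] Svindland, G. (2010), Continuity Properties of Law-Invariant (Quasi-)Convex Risk Functions on $L^\infty$, *Mathematics and Financial Economics*, 3, 39–43.
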